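# Linear precoders for sparse multipath channels: the maximally robust rate, its gain over multiplexing, and its uncomputability

Claude

*Autonomous unpublished manuscript*

## Abstract

An isometric linear precoder is maximally robust if its mean square error over the worst unit energy channel is no larger than it would be without multipath. For $L$ consecutive taps, Manton showed that the best rate of such a precoder is $1/L$, attained by giving each symbol its own subcarriers. This paper treats $L$ paths at arbitrary known integer delays, with gains unknown to the transmitter. The best rate, which lies between $1/L^2$ and $1/L$, is shown to equal the projective packing density of a graph formed from the delays. For every $\varepsilon>0$, sets of delays are constructed for which rate $(1-\varepsilon)/L$ is achievable although maximally robust time, frequency or delay-Doppler multiplexing cannot exceed rate $L^{-2+\varepsilon}$. Finally, it is deduced from MIP\* = RE that no algorithm taking the delays as input can approximate the best rate within a constant factor. Nor can any algorithm compute, from the delays and the rate, the least worst case or Rayleigh average mean square error in the limit of long blocks.

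## 1. Introduction

A transmitter which does not know the gains of a multipath channel can protect its symbols by spreading them over a longer block with a linear precoder. Manton [18,19] asked how much this can achieve and how the best precoder is to be found. For channels with $L$ consecutive taps he proved that removing multipath effects completely requires rate at most $1/L$, and that sending each symbol on its own $L$ subcarriers attains this bound. In that setting the design problem has a closed form solution, and general linear precoding gains nothing over multiplexing.

Wideband channels are often sparse, with a few paths scattered over a long delay spread [12]. This paper shows that both conclusions can fail as soon as the delays are not consecutive. Throughout, precoders are isometric, the set $D$ of $L$ integer delays is known to the transmitter, and the path gains are known only to the receiver. Let $\rho(D)$ be the best rate of a maximally robust precoder. There are three main results.

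1. For every $D$, the rate $\rho(D)$ equals the projective packing density of the graph which joins two instants when their difference is a difference of delays (Theorem 6).

2. For every $\varepsilon>0$ there are sets $D$, with $L$ arbitrarily large, for which $\rho(D)\ge(1-\varepsilon)/L$ while every maximally robust multiplexer has rate at most $L^{-2+\varepsilon}$ (Theorem 9). Neither exponent can be improved.

3. No algorithm can distinguish the sets $D$ with $\rho(D)>0.99/L$ from those with $\rho(D)<0.01/L$. For long blocks, the optimal worst case and average mean square errors are uncomputable functions of $D$ and the rate (Theorem 13).

The delays in the last two results are specially constructed, and nothing is claimed about typical delays. The comparisons of rates concern exact maximal robustness, as in [18].

Several lines of earlier work are relevant. The columns of a maximally robust precoder are sequences whose correlations vanish at prescribed lags, and for consecutive lags Manton's bound is the zero correlation zone bound of [22]. Projective packings come from the study of entangled games [15,20]. Such games reduce to packing problems on general graphs [16,17], which are therefore undecidable by the theorem MIP\* = RE of Ji, Natarajan, Vidick, Wright and Yuen [11].

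In networks, assigning subspaces to users is known to outperform orthogonal access [10]. Wydaeghe [23] recently used orthogonal signal subspaces and [11] to prove that Gaussian network capacity is uncomputable. There the constraints are wired into a network of many users. A single time invariant link offers no such freedom: every instant is subject to the same constraints, and these must form the whole difference set of $D$. Most of the work below goes into overcoming these two restrictions. Techniques borrowed from elsewhere are credited where they are used.

Section 2 sets up the model and Section 3 determines the optimal rate. Section 4 converts circulant graphs into sets of delays. This conversion is used in Section 5 to prove the gain over multiplexing and in Section 6 to prove uncomputability. Section 7 gives a summary.

## 2. Foundations

This section adapts the framework of [18] to arbitrary delays and records the elementary bounds.

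### 2.1. Transmission model

A *delay profile* is a set $D$ of $L\ge2$ non-negative integers. Its set of *lags* and its *spread* are
$$\Delta=\{d-d': d,d'\in D,\ d\ne d'\},\qquad W=\max\Delta .$$
Let $e_0,\dots,e_{n-1}$ be the standard basis of $\mathbb C^n$ and let $S$ be the cyclic shift $Se_t=e_{t+1}$. A *precoder* is a matrix $P\in\mathbb C^{n\times p}$ with $P^*P=I$, where $*$ denotes Hermitian transpose. Its *rate* is $p/n$.

If the block $Px$ is sent with a cyclic prefix over the channel with gains $h=(h_d)_{d\in D}$, the receiver observes $HPx$ in white Gaussian noise of unit variance, where
$$H=\sum_{d\in D}h_dS^d .$$
The prefix has fixed length and is not counted in the rate. Up to a Fourier transform, the model of [18] is the case $D=\{0,\dots,L-1\}$.

### 2.2. Figures of merit

The maximum likelihood estimate of $x$ has error covariance $R(h)=(P^*H^*HP)^{-1}$. Its trace, taken to be infinite if the inverse does not exist, is the mean square error (MSE). The worst case and average MSE are
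$$f(P)=\sup_{\|h\|=1}\operatorname{tr}R(h),\qquad \bar f(P)=\mathbb E\operatorname{tr}R(h),$$
where the expectation is over $h$ uniform on the unit sphere. The average $\bar f(P)$ is unchanged if the gains are instead independent complex Gaussians of variance $1/(L-1)$, since then $\mathbb E\|h\|^{-2}=1$. It therefore describes Rayleigh fading.

Following [18], $P$ is *maximally robust* if $f(P)=p$. The first lemma is a quantitative form of [18, Theorem 7 and Lemma 8].

**Lemma 1.** *Every precoder satisfies*
$$f(P)\ge\bar f(P)\ge p+\frac1{L^2(L+1)}\sum_{a\in\Delta}\|P^*S^aP\|_F^2. \tag{1}$$
*It is maximally robust if and only if*
$$P^*S^aP=0\quad\text{for all }a\in\Delta. \tag{2}$$

**Proof.** For $\|h\|=1$ write $P^*H^*HP=I+Z$, where
$$Z=\sum_{d\ne d'}\bar h_dh_{d'}\,P^*S^{d'-d}P .$$
The eigenvalues of $I+Z$ lie in $[0,L]$ because $\|H\|\le\sqrt L$. The identity $1/x=1-(x-1)+(x-1)^2/x$ therefore gives
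$$\operatorname{tr}R(h)\ge p-\operatorname{tr}Z+\|Z\|_F^2/L .$$
On the sphere, the products $\bar h_dh_{d'}$ with $d\neq d'$ have mean zero, are uncorrelated, and have variance $1/(L(L+1))$. Averaging proves (1), and hence the necessity of (2). Conversely, (2) gives $Z=0$ for every $h$. ∎

Define $\rho(D)$ to be the supremum of the rates of maximally robust precoders. For $0<r\le1$, the optimal worst case MSE per symbol at rate $r$ is
$$F(D,r)=\liminf_{n\to\infty}\ \inf\{f(P)/p : P\in\mathbb C^{n\times p}\text{ a precoder},\ p=\lceil rn\rceil\}.$$
Define $\bar F(D,r)$ in the same way from $\bar f$. Thus $1\le\bar F\le F\le\infty$.

### 2.3. Multiplexers

The conventional way to prevent interference is to keep different symbols in different coordinates. The following definition allows this to be done in any domain in which a delay moves coordinates to coordinates.

**Definition 2 (Multiplexer).** A precoder with columns $u_1,\dots,u_p$ is a *multiplexer* if there is an orthonormal basis of $\mathbb C^n$ such that

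- $S$ permutes the basis up to scalar factors, and
- for $i\ne j$ and $d,d'\in D$, no basis vector has a non-zero coefficient in both $S^du_i$ and $S^{d'}u_j$.

The supremum of the rates of maximally robust multiplexers is denoted by $\mu(D)$.

The standard basis gives time division. The Fourier basis gives frequency division, which includes the optimal precoders of [18, Theorem 11]. The discrete Zak bases give delay-Doppler multiplexing.

**Lemma 3.** *For every delay profile, $\dfrac1{L^2-L+1}\le\mu(D)\le\rho(D)\le\dfrac1L$.*

**Proof.** By (2), the $L$ matrices $S^dP$ have mutually orthogonal ranges, so $pL\le n$. For the lower bound take $n>W$ and greedily choose instants $t\in\mathbb Z_n$, no two of which differ by a lag. Each choice excludes at most $L^2-L$ others. The chosen vectors $e_t$ form a maximally robust multiplexer. ∎

## 3. The optimal rate

This section identifies $\rho(D)$ with a graph parameter. All projections are orthogonal projections, and $\tau$ denotes the trace divided by the dimension. A *measurement* is a finite family of mutually orthogonal projections with sum $I$.

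**Definition 4 (Projective packing [20]).** A *projective packing* of a graph $G$ in dimension $m$ assigns a projection $E_t$ on $\mathbb C^m$ to each vertex $t$ so that $E_tE_{t'}=0$ whenever $t$ and $t'$ are adjacent. Its *value* is $\sum_t\tau(E_t)$. The supremum of the values over all dimensions is $\alpha_p(G)$.

In dimension one, the best value is the independence number $\alpha(G)$. Let $G_N(D)$ be the graph on $\{0,\dots,N-1\}$ in which $t$ and $t'$ are adjacent when $t-t'\in\Delta$.

The next lemma builds a precoder from a packing. The block is cut into slots, and each symbol is spread over the same position in all the slots, using a spreading vector which depends on that position.

**Lemma 5.** *If $G_N(D)$ has a projective packing of value $v$ in dimension $m$, then for every $n\ge m(N+W)$ there is a maximally robust precoder with $p=mv$.*

**Proof.** For each $t$ choose an orthonormal basis of the range of $E_t$. For each vector $b=(b_0,\dots,b_{m-1})$ in this basis take the column
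$$u_{t,b}=\sum_{j=0}^{m-1}b_j\,e_{j(N+W)+t}.$$
There are $mv$ columns. If $|a|\le W$ then $|t+a-t'|<N+W$, so different slots do not overlap after a shift by $a$, even cyclically. Hence $u_{t',b'}^*S^au_{t,b}$ equals $b'^*b$ if $t'=t+a$, and is zero otherwise. Taking $a=0$ shows that the columns are orthonormal. Taking $a\in\Delta$ gives (2), because $E_{t+a}E_t=0$. ∎

**Theorem 6.** *For every delay profile and every $N\ge1$,*
$$\frac{\alpha_p(G_N(D))}{N+W}\le\rho(D)\le\frac{\alpha_p(G_N(D))}{N}.$$
*Consequently*
$$\rho(D)=\lim_{N\to\infty}\frac{\alpha_p(G_N(D))}{N}.$$
*Moreover, $F(D,r)=\bar F(D,r)=1$ whenever $r<\rho(D)$.*

**Proof.** For any precoder $P$, the projections $E_t=S^tPP^*S^{-t}$ satisfy
$$\tau(E_t)=\frac pn,\qquad \tau(E_tE_{t'})=\frac1n\|P^*S^{t'-t}P\|_F^2. \tag{3}$$
If $P$ is maximally robust, they form a packing of $G_N(D)$ of value $Np/n$. This proves the upper bound.

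Conversely, take a packing of value $v$ in dimension $m$, and apply Lemma 5 to the direct sum of $\lfloor n/(m(N+W))\rfloor$ copies of it. This gives maximally robust precoders for all large $n$, with rates tending to $v/(N+W)$. The lower bound follows, and so does the limit. If $r<\rho(D)$, the packing can be chosen with $v/(N+W)>r$. Deleting surplus columns preserves (2), which proves the last assertion. ∎

**Remark.** The rate depends on $D$ only through its lags. For example, $\{0,1,3\}$ has the same lags as $\{0,1,2,3\}$, so its optimal rate is $1/4$ rather than $1/3$.

## 4. From circulant graphs to delay profiles

This section shows that delay profiles can simulate arbitrary circulant graphs. A *circulant graph* has vertex set $\mathbb Z_N$ and a *connection set* $A=-A$ not containing $0$. Two vertices are adjacent when their difference lies in $A$.

The difficulty is that placing a delay in $D$ creates lags with all the other delays. The remedy is to stack many cliques in separate layers, so that the unwanted lags forbid every pair of instants in different layers. A similar stacking device is used for tilings by Greenfeld and Tao [9].

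**Lemma 7.** *There is a constant $N_0$ with the following property. Let $G$ be a circulant graph on $\mathbb Z_N$, $N\ge N_0$, with connection set $A$ and a given clique of size $c\ge2$. Put*
$$\lambda=\lceil\log_2N\rceil,\qquad K=N\lambda^2,\qquad M=KN.$$
*Then a delay profile $D\subset[0,2M)$ can be computed such that:*

(a) *$2(K-N)c\le L\le2Kc$.*

(b) *An integer $t$ with $0<|t|<M$ is a lag if and only if either $K\nmid t$, or $K\mid t$ and $t/K\bmod N\in A$.*

(c) *If $G$ has a projective packing of value $N/c$ in dimension $m$, then for every integer $J\ge1$ there is a maximally robust precoder with*
$$n=2mM(J+1),\qquad \frac pn\ge\frac{J}{J+1}\cdot\frac{1-\lambda^{-2}}{L}.$$

**Proof.** Choose cliques $C_0,\dots,C_{K-1}$ of $G$, all containing $0$, as follows. For each $a\in A$, one of them is $\{0,a\}$. The rest are translates of the given clique. Let $z_0,\dots,z_{K-1}$ be independent and uniform in $\mathbb Z_N$, and set
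$$D_0=\{\,j+K\,((z_j+x)\bmod N): 0\le j<K,\ x\in C_j\,\}\subset[0,M).$$
Modulo $M$, the differences of distinct elements with the same index $j$ form exactly the set $KA$. Differences of elements with different indices are not divisible by $K$.

Fix $t\in\mathbb Z_M$ with $K\nmid t$. The permutation $j\mapsto j+t$ of $\mathbb Z_K$ has no fixed points, so there are at least $K/3$ disjoint pairs $(j,j')$ with $j'-j\equiv t\pmod K$. Independently for these pairs, $(j'+Kz_{j'})-(j+Kz_j)$ equals $t$ modulo $M$ with probability $1/N$. The probability that some such $t$ is not a difference is therefore at most
$$Me^{-K/(3N)}=N^2\lambda^2e^{-\lambda^2/3},$$
which is less than one for large $N$. An exhaustive search thus finds $z_j$ for which the non-zero differences of $D_0$ modulo $M$ form exactly the set
$$A'=\{t\in\mathbb Z_M:K\nmid t\}\cup KA .$$

Put $D=D_0\cup(D_0+M)$. Then (a) holds because $|A|<N$. Since $D-D=(D_0-D_0)+\{0,\pm M\}$, every lag other than $\pm M$ reduces modulo $M$ to an element of $A'$, and every $t$ with $|t|<M$ which reduces to an element of $A'$ is a lag. This proves (b).

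For (c), let $(E_x)$ be the packing of $G$. Assign $E_x$ to the instants $2Mi+Kx$, where $0\le i<J$ and $0\le x<N$, and assign zero to the other instants of $[0,2MJ)$. Two instants $2Mi+Kx$ and $2Mi'+Kx'$ never differ by $\pm M$. If they differ by a lag, it follows that $x-x'\in A$. The assignment is therefore a packing of $G_{2MJ}(D)$ of value $JN/c$. As $W<2M$, Lemma 5 gives a precoder with the stated $n$ and with $p=mJN/c$. The bound on its rate follows from (a). ∎

By (b), the graph $G_M(D)$ consists of $K$ copies of $G$, one for each residue modulo $K$, together with all edges between different copies.

## 5. The gain over multiplexing

This section constructs profiles for which $\rho(D)$ and $\mu(D)$ lie at opposite ends of the range in Lemma 3.

A *quantum colouring* of a graph with $c$ colours assigns a measurement $(E_{x,y})_{y\in\mathbb Z_c}$, on a common space, to each vertex $x$ so that $E_{x,y}E_{x',y}=0$ whenever $x$ and $x'$ are adjacent. The following theorem of Frankl and Rödl [8] is needed.

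> There is a constant $0<\gamma<1$ such that, for all sufficiently large $\ell$ divisible by 4, a subset of $\{0,1\}^\ell$ containing no two points at Hamming distance $\ell/2$ has at most $(2\gamma)^\ell$ elements.

The next lemma starts from the quantum colouring of Hadamard graphs [1,5]. It amplifies the resulting separation by a cyclic version of randomised graph products [2,7]. Dependence between vertices is handled in the manner of Zyablov and Pinsker [24].

**Lemma 8.** *For every $\eta>0$ there is a constant $\alpha_0$ such that, for every sufficiently large prime $Q$, some circulant graph on $\mathbb Z_Q$ has the following properties.*

(a) *Its connection set contains every integer between $Q/3$ and $2Q/3$.*

(b) *It has a quantum colouring with $c$ colours, $2\le c\le Q^\eta$, in dimension at most $c$.*

(c) *Its independence number is at most $\alpha_0$.*

**Proof.** Fix a large multiple $\ell$ of 4 with $2\log(\ell(\ell+1))<\eta\ell\log(1/\gamma)$. Put $\beta=\gamma^\ell$ and $\delta=1/(4\ell+4)$. Call $\xi,\xi'\in(\mathbb R/\mathbb Z)^\ell$ adjacent if, for some $b\in\{0,1\}^\ell$ of weight $\ell/2$, every coordinate of $\xi-\xi'-b/2$ is at distance less than $\delta$ from $0$.

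This graph on the torus is coloured first. For each coordinate $\xi_j$, at most one $s\in\{0,\dots,\ell\}$ places $\xi_j-2s\delta$ at distance less than $\delta$ from $\{0,1/2\}$. Choose a value $s(\xi)$ which does this for no coordinate. Let $\sigma_j(\xi)=1$ if $\xi_j-2s(\xi)\delta\in(0,1/2)$ modulo 1, and let $\sigma_j(\xi)=-1$ otherwise. If $\xi$ and $\xi'$ are adjacent and $s(\xi)=s(\xi')$, then $\sigma_j(\xi)\sigma_j(\xi')=(-1)^{b_j}$, so the two sign vectors are orthogonal.

Use the colours $(s,y)\in\{0,\dots,\ell\}\times\mathbb Z_\ell$. At the vertex $\xi$, give the colour $(s,y)$ the projection onto the vector $(\sigma_j(\xi)e^{2\pi\mathrm i jy/\ell})_j$ if $s=s(\xi)$, and zero otherwise. This is a quantum colouring in dimension $\ell$.

Now put $k=\lceil2\log Q/\log(1/\beta)\rceil$, and choose $\theta_1,\dots,\theta_k\in\mathbb Z_Q^\ell$ independently and uniformly. Join $x,x'\in\mathbb Z_Q$ if $x\theta_i/Q$ and $x'\theta_i/Q$ are adjacent on the torus for some $i$, or if $x-x'\bmod Q$ lies between $Q/3$ and $2Q/3$. This graph is circulant and satisfies (a).

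Take the tensor product of the $k$ torus colourings and the ordinary colouring $x\mapsto\lfloor3x/Q\rfloor$. It is a quantum colouring in dimension $\ell^k$ with $c=3(\ell(\ell+1))^k$ colours. By the choice of $\ell$, (b) holds for large $Q$.

It remains to prove (c) for some choice of the $\theta_i$. Partition the torus into $\nu=\delta^{-\ell}$ half-open cubes of side $\delta$, called cells. Call a family of cells *admissible* if no two of them differ by a translation $b/2$ with $b$ of weight $\ell/2$. Applying the Frankl–Rödl theorem to each orbit of the translations $\{0,1/2\}^\ell$ shows that an admissible family has at most $\beta\nu$ cells. For each $i$, the cells met by the image of an independent set under $x\mapsto x\theta_i/Q$ form an admissible family.

Fix $t$ with $2^{\nu+\ell}\beta^{t/2}<1$. Choose a real trigonometric polynomial on $(\mathbb R/\mathbb Z)^t$ which majorises the indicator of a cube of side $\delta$ and has mean at most $2\delta^t$. Let $B\ge1$ bound its degree in each variable. Neither $t$ nor $B$ depends on $Q$. Call a tuple in $\mathbb Z_Q$ *free* if it satisfies no non-trivial linear relation with integer coefficients in $[-B,B]$.

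Let $(x_1,\dots,x_t)$ be free and let $\theta$ be uniform in $\mathbb Z_Q$. Every non-constant term of the polynomial, or of a translate of it, has mean zero at the point $(x_1\theta/Q,\dots,x_t\theta/Q)$. This point therefore falls in a given cube of side $\delta$ with probability at most $2\delta^t$.

Since the $\ell$ coordinates of $\theta_i$ are independent, the points $x_1\theta_i/Q,\dots,x_t\theta_i/Q$ fall in $t$ prescribed cells with probability at most $2^\ell\nu^{-t}$. There are at most $2^\nu$ admissible families, so the points lie in a common one with probability at most $2^{\nu+\ell}\beta^t$. As $Q\le\beta^{-k/2}$, the probability that some independent set contains a free $t$-tuple is at most
$$Q^t\,(2^{\nu+\ell}\beta^t)^k\le(2^{\nu+\ell}\beta^{t/2})^k<1 .$$

Fix $\theta_1,\dots,\theta_k$ for which this event fails. In any independent set take a longest free tuple $(x_j)$, which has fewer than $t$ entries. Every element $x$ of the set satisfies a relation $zx=\sum_jz_jx_j$ with $1\le z\le B$ and $|z_j|\le B$. For a prime $Q>B$, the set therefore has at most $\alpha_0=B(2B+1)^{t-1}$ elements. ∎

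**Theorem 9.** *For every $0<\varepsilon<1$ there are delay profiles, with $L$ arbitrarily large and $W<L^2$, such that:*

1. *some maximally robust precoder has block length $n\le L^2$ and rate at least $(1-\varepsilon)/L$;*
2. *every maximally robust multiplexer, of any block length, has rate at most $L^{-2+\varepsilon}$.*

**Proof.** Apply Lemma 8 with $\eta=\varepsilon/5$ and a large prime $Q$, and let $A_0$ be the resulting connection set. Put $N=Qc$. Since $c<Q$, the map $(x,y)\mapsto cx+Qy$ identifies $\mathbb Z_Q\times\mathbb Z_c$ with $\mathbb Z_N$. Let $G$ be the circulant graph with connection set
$$\{(a,0):a\in A_0\}\cup\{(0,y):y\ne0\}.$$
This is the usual Cartesian product which turns colourings into packings (see [15]). The set $\{0\}\times\mathbb Z_c$ is a clique, the quantum colouring is a projective packing of value $Q=N/c$, and $\alpha(G)\le c\alpha_0$. Let $D$ be the profile given by Lemma 7. Then $Kc\le L\le2Kc$ and $\alpha(G_M(D))\le c\alpha_0$.

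Take $J=\lceil2/\varepsilon\rceil$ in Lemma 7(c). For large $Q$ the rate is at least $(1-\varepsilon)/L$, and
$$W<n\le2(J+1)cKN\le2(J+1)L^2/\lambda^2\le L^2 .$$
This proves the first assertion.

Now let $P\in\mathbb C^{n\times p}$ be any maximally robust multiplexer. It is first shown that an $S$-invariant subspace containing a column $u$ of $P$ has dimension at least $KQ/4$.

Put $U=S^{Kc}$. By Lemma 7(b), Lemma 8(a) and (2), $u^*U^ju=0$ for $Q/3<j<2Q/3$. Let $b$ be the number of these consecutive integers $j$, so that $Q/4\le b<Q$. The spectral theorem gives $u^*U^ju=\sum_iw_i\zeta_i^j$, with $w_i>0$ and distinct $\zeta_i$ of modulus one. A Vandermonde matrix is non-singular, so this sum must have more than $b$ terms. Hence $u,Uu,\dots,U^{b-1}u$ span a space $V$ of dimension $b$.

The spaces $V,SV,\dots,S^{K-1}V$ are mutually orthogonal. Indeed, the relative shifts $i-i'+Kc(j-j')$ which occur are less than $M$ in modulus and not divisible by $K$, so they are lags. This proves the dimension bound.

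The basis in Definition 2 splits into cycles under $S$. Call a set of at most $M$ consecutive vectors of a cycle an *arc*. Say that a column *meets* a set of basis vectors if it has a non-zero coefficient on one of them.

At most $c\alpha_0$ columns meet any arc. To see this, number the arc from $0$ and choose, for each column meeting it, a position where its coefficient is non-zero. If positions $t,t'$ of different columns satisfied $t+d=t'+d'$ with $d,d'\in D$, then Definition 2 would be violated. The positions are thus distinct and form an independent set of $G_M(D)$.

The cycles longer than $M$ can be covered by at most $2n/M$ arcs, so at most $2c\alpha_0n/M$ columns meet them. Every other column meets only cycles of length at most $M$. By the dimension bound, the cycles it meets have total length at least $KQ/4$. Each of these cycles is an arc, so there are at most $4c\alpha_0n/(KQ)$ such columns.

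Altogether $p/n\le6c\alpha_0/(KQ)$. Using $L\le2Kc$ and $K=Qc\lambda^2$ gives, for large $Q$,
$$L^2\,\frac pn\le24\,\alpha_0c^4\lambda^2\le Q^{5\eta}\le L^{\varepsilon}. \qquad ∎$$

**Remarks.** By Lemma 3, the ratio $\rho(D)/\mu(D)$ is always less than $L$. Theorem 9 shows that it can be $L^{1-o(1)}$.

Condition (2) is also the Knill–Laflamme condition [14] for the range of $P$ to be a pure quantum code correcting the shifts $S^d$, $d\in D$. Classical codes for these shifts are time division multiplexers. A quantum code can therefore be larger, by a factor $L^{1-o(1)}$, than every classical code for the same $L$ classical errors.

## 6. The uncomputability of optimal designs

This section reduces the halting problem to precoder design.

### 6.1. Games and limits of packings

A *game* consists of a set of questions $\mathbb Z_q$, a finite non-empty set $O_i$ of answers to each question $i$, and a symmetric set of *forbidden* pairs $((i,o),(i',o'))$. A *strategy* assigns to each question a measurement $(\Pi_{i,o})_{o\in O_i}$ on a common finite dimensional space. Its *loss* is the sum of $\tau(\Pi_{i,o}\Pi_{i',o'})$ over the forbidden pairs.

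**Theorem 10** (MIP\* = RE [11], in the synchronous form of [3, Theorem 1.1]). *From a Turing machine one can compute a game which has a strategy of loss zero if the machine halts, and in which every strategy has loss at least $1/2$ otherwise.*

Here the forbidden pairs are the losing answers to question pairs of positive probability, so the loss is at least the probability of losing.

An MSE close to one forces only approximate orthogonality, so limits of packings must be considered. Fix a non-principal ultrafilter. A *limit algebra* is a tracial ultraproduct of matrix algebras. It consists of the norm-bounded sequences $(X_k)$ of square matrices of prescribed sizes, modulo those for which $\tau(X_k^*X_k)$ tends to zero along the ultrafilter. The following facts are standard [4, Appendix A; 13, Lemma 3.5].

- A limit algebra $\mathcal M$ is a von Neumann algebra, and the limit of the normalised traces is a faithful trace $\tau$ on it.
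- Every projection in $\mathcal M$ is represented by a sequence of projections, and every measurement by a sequence of measurements.

It follows that, for a non-zero projection $Z\in\mathcal M$, the algebra $Z\mathcal MZ$ with trace $\tau/\tau(Z)$ is again a limit algebra. It also follows that the game of a non-halting machine has no strategy of loss zero in a limit algebra.

Let $\tilde\alpha(G)$ be the supremum of the values of projective packings of $G$ in limit algebras. These values are exactly the limits of values of families of matrix projections for which $\tau(E_tE_{t'})\to0$ on every edge. A diagonal argument therefore shows that the supremum is attained.

The *lexicographic product* $G[G']$ has vertices $(g,g')$. Two vertices are adjacent if their first entries are adjacent in $G$, or if their first entries are equal and their second entries are adjacent in $G'$.

**Lemma 11.** (a) $\tilde\alpha(G[G'])\le\tilde\alpha(G)\,\tilde\alpha(G')$.

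(b) *If $\bar F(D,r)=1$, then $r\le\tilde\alpha(G_M(D))/M$ for every $M\ge1$.*

**Proof.** Given a packing of $G[G']$, let $Z_g$ be the least projection dominating $E_{(g,g')}$ for all $g'$. The $Z_g$ form a packing of $G$. For each $g$ with $Z_g\ne0$, the $E_{(g,g')}$ form a packing of $G'$ in $Z_g\mathcal MZ_g$, so
$$\sum_{g'}\tau(E_{(g,g')})\le\tilde\alpha(G')\,\tau(Z_g).$$
Summing over $g$ proves (a).

For (b), take precoders with $p/n\to r$ and $\bar f(P)/p\to1$. By (1) and (3), the projections $S^tPP^*S^{-t}$, $0\le t<M$, define a packing of $G_M(D)$ of value $Mr$ in a limit algebra. ∎

### 6.2. Embedding a game in a circulant graph

The next lemma is the main step. As in the NP-hardness proof of [6], the vertices of a graph are mapped to integers having no short linear relations. The graph is a variant of the game graph of [16].

The new difficulty is that the circulant graph contains many translated and reflected copies of the game, and non-commuting projections might combine them. This is prevented by asking every question three times. The repetition removes quadrangles, which forces commutation by an argument familiar from the study of quantum symmetries [21].

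**Lemma 12.** *From a Turing machine one can compute a circulant graph $G$ on $\mathbb Z_N$ and a proper divisor $s$ of $N$, such that the multiples of $s$ form a clique and:*

(a) *if the machine halts, then $G$ has a finite dimensional projective packing of value $s$;*

(b) *if the machine does not halt, then $\tilde\alpha(G)<s$.*

**Proof.** Take the game of Theorem 10. Put $s=3q$ and
$$V=\{(x,o):0\le x<s,\ o\in O_{x\bmod q}\}.$$
Call $(x,o)$ and $(x',o')$ *compatible* if all of the following hold:

- $x\ne x'$;
- the pair $((x\bmod q,o),(x'\bmod q,o'))$ is not forbidden;
- if $x\equiv x'\pmod q$, then $o=o'$.

Enumerate $V$. If $u=(x,o)$ is its $k$th element, $k\ge1$, put $w_u=x+20^ks$. Let $N=20^{|V|+1}s$. For integers $y_u$,
$$\sum_u|y_u|\le8\ \text{ and }\ \sum_uy_uw_u\equiv0\pmod N\quad\Longrightarrow\quad y=0. \tag{4}$$
Indeed, if the last non-zero coefficient has index $k$, then $|\sum y_uw_u|$ is at least $s(20^k-8\cdot20^{k-1}-8)>0$ and at most $8s(20^{|V|}+1)<N$.

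Call $g,g'\in\mathbb Z_N$ *linked* if $g-g'=w_u-w_v$ for some compatible $u,v$. Let $G$ join the distinct points which are not linked. Call the residue classes modulo $s$ *fibres*. Linked points lie in different fibres, so each fibre is a clique. In particular, $\tilde\alpha(G)\le s$.

If the machine halts, take a strategy of loss zero. Assign $\Pi_{x\bmod q,\,o}$ to the point $w_{(x,o)}$ and zero to all other points. Distinct incompatible elements of $V$ receive orthogonal projections, so this is a packing. Its value is $s$, proving (a).

For (b), suppose that $\tilde\alpha(G)=s$, and let $(E_g)$ be a packing of value $s$ in a limit algebra $\mathcal M$. The projections in each fibre then form a measurement. A strategy of loss zero is extracted in three steps.

*Step 1: projections at points congruent modulo $q$ commute.* For $u=(x,o)$ write $u^+=(x+q\bmod s,\,o)$ and $b_u=w_{u^+}-w_u$. If $g,g'$ are linked and $g'-g\equiv q\pmod s$, then $g'-g=b_u$ for some $u$.

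Suppose distinct points $g_1,g_2$ of fibre $x$ are both linked to points $g'$ and $g''$ of fibre $x+q$. Write
$$g'-g_1=b_{u_1},\quad g''-g_2=b_{u_2},\quad g'-g_2=b_{u_3},\quad g''-g_1=b_{u_4}.$$
Then $b_{u_1}+b_{u_2}=b_{u_3}+b_{u_4}$. By (4), the formal sum $u_1+u_2-u_3-u_4$ is invariant under $u\mapsto u^+$. The orbits of this map have size three, whereas the sum has at most two positive and two negative coefficients. The sum is therefore zero. Since $g_1\ne g_2$ gives $u_1\ne u_3$, it follows that $u_1=u_4$, that is, $g'=g''$.

Consequently, in the identity
$$0=E_{g_1}E_{g_2}=\sum_{g'\text{ in fibre }x+q}E_{g_1}E_{g'}E_{g_2},$$
at most one term can be non-zero, and so all terms vanish. Each $E_{g'}$ is thus block diagonal with respect to the measurement of fibre $x$, and commutes with it. Any two of the fibres $x$, $x+q$, $x+2q$ differ by $\pm q$ modulo $s$, so Step 1 follows.

*Step 2: three linked points determine a copy of the game.* A *frame* is a pair $(z,\sigma)\in\mathbb Z_N\times\{\pm1\}$, and its points are $z+\sigma w_u$ for $u\in V$. It is claimed that a set of at least three pairwise linked points $g_0,g_1,g_2,\dots$ lies in exactly one frame.

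For $j\ge1$ write $g_j-g_0=w_{u_j}-w_{v_j}$, with $u_j\ne v_j$. By (4) this representation is unique. For $j\neq k$, the points $g_j$ and $g_k$ are linked, so (4) forces a cancellation in the formal sum $u_j-v_j-u_k+v_k$. Hence $u_j=u_k$ or $v_j=v_k$.

A family of ordered pairs, any two of which agree in some entry, has a common first entry or a common second entry. If all $v_j$ equal $v$, the points lie in the frame $(g_0-w_v,+1)$. If all $u_j$ equal $u$, they lie in the frame $(g_0+w_u,-1)$.

For uniqueness, suppose the points lie in a frame $(z,\sigma)$. If $\sigma=+1$, then (4) gives $v_1=v_2$ and $z=g_0-w_{v_1}$. If $\sigma=-1$, it gives $v_1\ne v_2$ and $z=g_0+w_{u_1}$. The frame is therefore determined.

*Step 3: all measurements agree on the frame.* A *triple of class* $i\in\mathbb Z_q$ is a set $T$ of three pairwise linked points congruent to $i$ modulo $q$. It has one point in each of the three fibres of that class. Put $E_T=\prod_{g\in T}E_g$. By Step 1, the $E_T$ of a given class form a measurement, because the corresponding products over points which are not pairwise linked are zero.

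Suppose $T$ and $T'$ have different classes and $E_TE_{T'}\ne0$. For $g\in T$ and $g'\in T'$, the identity $E_TE_{T'}=E_TE_gE_{g'}E_{T'}$ shows that $g$ and $g'$ are linked. By Step 2, $T$ and $T'$ have the same frame.

Let $Z^i_\phi$ be the sum of $E_T$ over the triples of class $i$ with frame $\phi$. Then $\sum_\phi Z^i_\phi=I$, and $Z^i_\phi Z^{i'}_{\phi'}=0$ when $i\ne i'$ and $\phi\ne\phi'$. Hence
$$Z^i_\phi=Z^i_\phi Z^{i'}_\phi=Z^{i'}_\phi .$$
Choose a frame $\phi=(z,\sigma)$ for which this common projection $Z$ is non-zero. For each question $j$ and answer $o\in O_j$, define
$$\Pi_{j,o}=\prod_{x\equiv j\ (\mathrm{mod}\ q)}E_{z+\sigma w_{(x,o)}},$$
a product of three commuting projections.

By (4), the points $z+\sigma w_u$ and $z+\sigma w_v$ are linked exactly when $u$ and $v$ are compatible. Every triple of class $z+\sigma j$ in this frame therefore comes from a single answer $o\in O_j$. So $(\Pi_{j,o})_{o\in O_j}$ is a measurement in $Z\mathcal MZ$.

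If $((j,o),(j',o'))$ is forbidden, choose $x\equiv j$ and $x'\equiv j'$ modulo $q$ with $x\ne x'$. Then $(x,o)$ and $(x',o')$ are incompatible, the corresponding points of the frame are adjacent in $G$, and $\Pi_{j,o}\Pi_{j',o'}=0$. This is a strategy of loss zero in a limit algebra, so the machine halts. ∎

### 6.3. Consequences for precoder design

**Theorem 13.** *In each statement below, the delay profile $D$ is part of the input.*

1. *Fix $0<\varepsilon\le1/2$ and a function $\varphi\ge2$ with $\log\varphi(L)/\log L\to0$. No algorithm distinguishes the profiles with*
$$\rho(D)>\frac{1-\varepsilon}L\qquad\text{from those with}\qquad\rho(D)<\frac1{L\,\varphi(L)} .$$
*In particular, no algorithm approximates $\rho(D)$ within a constant factor.*

2. *No algorithm, given $D$ and a rational $r$, produces a sequence of lower bounds converging to $F(D,r)$. The same is true of $\bar F(D,r)$. In particular, neither function is computable. This holds even if $r=1/(2L)$.*

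3. *No computable function of $D$ bounds the least block length of a maximally robust precoder of rate at least $1/(2L)$, over the profiles for which such a precoder exists.*

**Proof.** Given a Turing machine, take $G$, $N$ and $s$ from Lemma 12, and let $G^{(k)}$ be the $k$th lexicographic power of $G$.

A lexicographic product of circulant graphs is circulant. If the factors have vertex sets $\mathbb Z_N,\mathbb Z_{N'}$ and connection sets $A,A'$, then the map $(g,g')\mapsto g+Ng'$, with $0\le g<N$, identifies the product with the graph on $\mathbb Z_{NN'}$ whose connection set is $\{t:t\bmod N\in A\}\cup NA'$. Thus $G^{(k)}$ is circulant on $\mathbb Z_{N^k}$, and it has a clique of size $c=(N/s)^k$.

Consider all $k$ with $N^k\ge N_0$ and $k^{-2}<\varepsilon$, taking $\varepsilon=1/2$ for assertions 2 and 3. Let $D_k$ be the profile computed from $G^{(k)}$ by Lemma 7, and let $L_k$ be its size. Then $L_k\to\infty$, and $L_k\le N^{3k}$ for large $k$.

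Suppose the machine halts. The $k$th tensor power of the packing in Lemma 12(a) is a packing of $G^{(k)}$ of value $s^k=N^k/c$. Letting $J\to\infty$ in Lemma 7(c), and noting that $\lambda\ge k$, gives
$$\rho(D_k)\ge\frac{1-k^{-2}}{L_k}>\frac{1-\varepsilon}{L_k}. \tag{5}$$
By Theorem 6, both $F$ and $\bar F$ equal one at $(D_k,1/(2L_k))$.

Suppose instead that the machine does not halt. By Lemma 12(b), $\tilde\alpha(G)/s=N^{-3\kappa}$ for some $\kappa>0$. With $K$ and $M$ as in Lemma 7, the graph $G_M(D_k)$ is the lexicographic product of a complete graph with $G^{(k)}$. A complete graph has $\tilde\alpha=1$. Lemma 11 therefore shows that $\bar F(D_k,r)=1$ implies
$$L_k\,r\le2Kc\,\frac{\tilde\alpha(G)^k}{KN^k}=2N^{-3\kappa k}\le2L_k^{-\kappa} \tag{6}$$
for large $k$. By Theorem 6, this applies to every $r<\rho(D_k)$. Hence, for all large $k$,
$$\rho(D_k)<\frac1{L_k\varphi(L_k)},\qquad F\Big(D_k,\frac1{2L_k}\Big)\ge\bar F\Big(D_k,\frac1{2L_k}\Big)>1. \tag{7}$$

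Now run an algorithm of the kind in assertion 1 or 2 on all the $D_k$ in parallel. Stop when it reports a small rate or, respectively, a lower bound greater than one. By (5) and (7), this happens if and only if the machine does not halt. The non-halting machines would then be recursively enumerable, which is false. An approximation of $\rho(D)$ within a factor $C$ would separate the two cases of assertion 1 with $\varepsilon=1/2$ and $\varphi=2C^2$.

Finally, for fixed $n$ and $p$, the equations $P^*P=I$ and (2) are polynomial in the real and imaginary parts of $P$. Their solvability is decidable by Tarski's theorem. A computable bound on the block length would therefore decide whether rate $1/(2L)$ is achievable, contradicting assertion 1 with $\varepsilon=1/2$ and $\varphi=2$. ∎

**Remark.** Searching through block lengths gives computable lower bounds converging to $\rho(D)$. What cannot be found in general is a matching converse. By (6), every computable upper bound on $\rho(D)$ exceeds it by a factor at least $L^{\kappa'}$ on infinitely many profiles, for some $\kappa'>0$ depending on the bound. Otherwise the bound would fall below $1/(2L_k)$ on some $D_k$ for every non-halting machine, and these machines could again be enumerated.

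## 7. Summary

Maximally robust precoding was studied for channels whose paths have arbitrary known integer delays. The optimal rate was identified as a projective packing density, and delay profiles were shown to be able to simulate any circulant graph. Two consequences followed. On suitable profiles a maximally robust precoder needs only about $L$ transmitted samples per symbol, whereas every maximally robust multiplexer needs nearly $L^2$. Over the class of all profiles, the optimal rate cannot be approximated within any constant factor, and the optimal worst case and average mean square errors for long blocks cannot be computed. The closed form solution of [18] for consecutive delays therefore has no computable extension to arbitrary delays.
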